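\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\mB}{\mathcal B}
\newcommand{\mL}{\mathcal L}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{A short convergence proof for the inertial ADMM\\ with nonlinear coupling constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained convergence proof for iADMMn, the inertial alternating direction method of multipliers of Hien and Papadimitriou. Subsequential and global convergence both follow from one bound on the sum of the squared steps between two iterations. No Lyapunov function is constructed. The subsequential convergence theorem is recovered under weaker assumptions. Global convergence is obtained for all admissible scaling and relaxation parameters, a case that was left open. The printed statement of the original global convergence theorem omits two hypotheses on which its proof relies. We state them, and we show by examples that the theorem is false without either one.
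\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\label{P}
\begin{split}
\min_{x=(x_1,\ldots,x_s)\in\R^n,\ y\in\R^m}&\quad \Theta(x,y):=F(x)+\sum_{i=1}^s f_i(x_i)+G(y)\\
\text{subject to}&\quad r(x,y):=h(x)+\mB y=0.
\end{split}
\end{equation}
Here $F:\R^n\to\R$ and $h:\R^n\to\R^q$ are of class $C^1$, each $f_i:\R^{n_i}\to\R\cup\{+\infty\}$ is proper and lower semi-continuous, and $\mB$ is linear. The function $G$ is $L_G$-smooth, meaning that $\nabla G$ is $L_G$-Lipschitz. We fix a penalty parameter $\beta>0$, put $h_2=\frac12\|h\|^2$, and assume the following throughout.

\begin{assumption}\label{A1}
(i) For each $i$, one of the functions $\beta h_2$, $F+\beta h_2$, $F$ is $\ell_i$-smooth in $x_i$, where $\ell_i$ may depend on the other blocks. We call this function $P_i$.
(ii) $\sigma_\mB:=\lambda_{\min}(\mB\mB^\top)>0$.
\end{assumption}

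For instance, (i) holds with $P_i=\beta h_2$ when $h$ is multilinear, as in matrix factorization.

Hien and Papadimitriou \cite{HP} introduced iADMMn for Problem \eqref{P}. It combines the inertial block updates of \cite{iADMM,TITAN} with a multiplier update that has a scaling factor $\tau_1$, as in \cite{Yang}, and a relaxation parameter $\tau_2$. Their Theorem~1 says that limit points are approximately stationary. Their Theorem~2 says that a bounded sequence of iterates converges under a Kurdyka--\L ojasiewicz (K\L) hypothesis, provided $\tau_1=\tau_2=1$. They ask whether several limit points can occur when $\tau_1\ne1$.

The proofs in \cite{HP} adapt the scheme of \cite{ABS,BST}. Correction terms are added to the augmented Lagrangian until it decreases at every iteration, and the K\L{} inequality is applied to the corrected function. The same route is taken in \cite{BN,iADMM} and, more recently, in \cite{EN,Liu}. In some other settings the K\L{} hypothesis can be placed on an uncorrected function; see \cite[Remark~4]{LP} for the classical ADMM and \cite{Qiu} for smooth non-descent methods. Closest in spirit is the recent work \cite{Lin}, which controls the cumulative dual ascent and assumes a K\L{} exponent at a single limit point. It treats linear coupling with the standard multiplier update, and it uses a Lyapunov function.

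In this paper, we replace decrease at every iteration by one summed estimate (Proposition~\ref{prop:sum}), from which we obtain the following.
\begin{itemize}
\item Theorem~\ref{thm:sub} contains \cite[Theorem~1]{HP}.
\item Theorem~\ref{thm:global} gives the conclusion of \cite[Theorem~2]{HP} for all admissible $\tau_1,\tau_2$. It requires the K\L{} property of the Lagrangian instead of that of $\Theta$, and a local Lipschitz condition. Both are used in the proof in \cite{HP}, although they are absent from the statement. Section~\ref{sec:ex} shows that the statement is false if either is left out.
\end{itemize}

Several ingredients are known. Bounding multiplier steps by primal steps is standard \cite{LP,WYZ}, and convexity is used to handle relaxation in \cite{BN,HP}. Proposition~\ref{prop:step} is a compact form of estimates from \cite{TITAN,XY}, which we reprove. A scaled multiplier update is known to be an ascent step for a regularized Lagrangian; see \cite[Remark~1]{Zhou} and compare \cite[Proposition~5]{HP}. The proof of Theorem~\ref{thm:global} adapts an idea of Feireisl and Simondon \cite{FS} for parabolic equations: apply the \L ojasiewicz inequality to the tail of the dissipation, and only at times when the trajectory is near a given limit point.

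Section~\ref{sec:pre} collects preliminaries, Section~\ref{sec:main} presents the algorithm and the proofs, Section~\ref{sec:ex} gives the two examples, and Section~\ref{sec:end} concludes.

\paragraph{Notations.}
We write $[s]=\{1,\ldots,s\}$, $z=(x,y,\omega)$ and $\Delta z^k=z^k-z^{k-1}$. The point $(v,x_{\ne i})$ is $x$ with its $i$-th block replaced by $v$. The symbol $\nabla_{x_i}h$ denotes a partial Jacobian, and $\nabla_v$ the gradient in the first argument. Constants in $O(\cdot)$ do not depend on iteration indices.

\section{Preliminaries}\label{sec:pre}

We use three rules for the limiting subdifferential $\partial$ \cite[8.8(c), 10.1, 10.5]{RW}: it contains $0$ at a minimizer (Fermat's rule), adding a $C^1$ function shifts it by the gradient, and for a separable sum it is the product of the subdifferentials of the summands.

\subsection{Block surrogates and nearly sufficient decrease}

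\begin{definition}[{\cite[Definition~1]{HP}}]\label{def:sur}
A continuous function $\hat u_i:\R^{n_i}\times\R^n\to\R$ is a \emph{block surrogate} of $F$ if its error $e_i(v,x):=\hat u_i(v,x)-F(v,x_{\ne i})$ is nonnegative, is $C^1$ in $v$, and vanishes at $v=x_i$. In particular, $\nabla_ve_i(x_i,x)=0$.
\end{definition}

Let $p$ be $\ell$-smooth and let $\kappa\ge\ell$. Linearizing $p$ at $w$ and adding a proximal term amounts to adding to $p$ the Bregman distance of $\frac\kappa2\|\cdot\|^2-p$, namely
\begin{equation}\label{D}
D(v,w)=\tfrac\kappa2\|v-w\|^2-p(v)+p(w)+\langle\nabla p(w),v-w\rangle .
\end{equation}
Since $p$ is $\ell$-smooth,
\begin{equation}\label{Dbounds}
\tfrac{\kappa-\ell}2\|v-w\|^2\le D(v,w)\le\kappa\|v-w\|^2,\qquad
\|\nabla_vD(v,w)\|\le(\kappa+\ell)\|v-w\|.
\end{equation}
The next proposition gives the nearly sufficient decrease property (NSDP) of one inertial step.

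\begin{proposition}\label{prop:step}
Let $\psi$ be a proper function and let $v^+$ minimize $\psi+D(\cdot,\bar v)$. Then
\[
\psi(v^+)+\eta\|v^+-v\|^2\le\psi(v)+\theta\|v-\bar v\|^2\quad\text{for all }v
\]
in each of the following cases, in both of which $\eta\le\theta$:
\begin{itemize}
\item[(a)] $\kappa>\ell$, $\nu\in(0,1)$, $\eta=\frac{(1-\nu)(\kappa-\ell)}2$ and $\theta=\frac{(\kappa+\ell)^2}{2\nu(\kappa-\ell)}$;
\item[(b)] $p$ and $\psi-p$ are convex, and $\eta=\theta=\frac\kappa2$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) By minimality, \eqref{D} and \eqref{Dbounds},
\begin{align*}
\psi(v)-\psi(v^+)&\ge D(v^+,\bar v)-D(v,\bar v)=D(v^+,v)+\langle\nabla_vD(v,\bar v),v^+-v\rangle\\
&\ge\tfrac{\kappa-\ell}2\|v^+-v\|^2-(\kappa+\ell)\|v-\bar v\|\,\|v^+-v\|,
\end{align*}
and Young's inequality gives the claim.
(b) The minimized function is $\kappa$-strongly convex, and $0\le D(\cdot,\bar v)\le\frac\kappa2\|\cdot-\bar v\|^2$.
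\end{proof}

\subsection{Regularized Lagrangian and stationary points}

The augmented Lagrangian of \eqref{P} is $\mL_\beta(z)=\Theta(x,y)+\langle\omega,r(x,y)\rangle+\frac\beta2\|r(x,y)\|^2$. Given $\tau_1\in(0,1]$ and $\tau_2>0$, we set
\[
\Lambda(z)=\mL_\beta(z)-\frac\mu2\|\omega\|^2,\qquad \mu=\frac{1-\tau_1}{\tau_2\beta}.
\]
Thus $\Lambda=\mL_\beta$ when $\tau_1=1$. We write $\Lambda(z)=\sum_if_i(x_i)+\varphi(z)$, where $\varphi$ is $C^1$. With $\lambda=\omega+\beta r(x,y)$, the components of $\partial\Lambda(z)$ are
\begin{equation}\label{sub}
\partial f_i(x_i)+\nabla_{x_i}F(x)+\nabla_{x_i}h(x)^\top\lambda\quad(i\in[s]),\qquad
\nabla G(y)+\mB^\top\lambda,\qquad r(x,y)-\mu\omega .
\end{equation}

\begin{definition}[{\cite[Definitions~2 and~3]{HP}}]
The pair $(x,y)$ is \emph{$\varepsilon$-stationary} if, for some $\lambda$ and some $\chi_i\in\partial f_i(x_i)$, each of the vectors $\chi_i+\nabla_{x_i}F(x)+\nabla_{x_i}h(x)^\top\lambda$, $\nabla G(y)+\mB^\top\lambda$ and $r(x,y)$ has norm at most $\varepsilon$. It is \emph{stationary} if this holds with $\varepsilon=0$.
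\end{definition}

By \eqref{sub}, if $0\in\partial\Lambda(z)$ then $(x,y)$ is $\mu\|\omega\|$-stationary.

\begin{definition}[{\cite{ABS,BST}}]\label{def:KL}
The function $\Lambda$ has the \emph{K\L{} property} at $z^*$ if there are an open ball $U$ centered at $z^*$, a number $\vartheta>0$, and a continuous concave $\xi:[0,\vartheta)\to[0,\infty)$ with $\xi(0)=0$, which is $C^1$ with $\xi'>0$ on $(0,\vartheta)$, such that
\[
\xi'\big(\Lambda(z)-\Lambda(z^*)\big)\dist(0,\partial\Lambda(z))\ge1
\quad\text{whenever } z\in U \text{ and } 0<\Lambda(z)-\Lambda(z^*)<\vartheta .
\]
\end{definition}

\section{Algorithm description and convergence analysis}\label{sec:main}

We first indicate where the proof becomes shorter. The analysis in \cite{HP} builds a decreasing auxiliary sequence and proves in a separate lemma that it is bounded below. It then builds a second Lyapunov function in twice as many variables, estimates its subgradients, and refers to \cite{iADMM} for the K\L{} argument. Here we use only $\Lambda$, which need not decrease. A limit point supplies the lower bound, by lower semi-continuity. The monotone quantity in the K\L{} argument is the tail of the series of squared steps. A tail decreases wherever the iterates lie, so we need neither a uniformized K\L{} inequality nor an induction that traps the iterates.

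\subsection{Algorithm description and the NSDPs}

Let $x^{k,i}=(x_1^{k+1},\ldots,x_i^{k+1},x_{i+1}^k,\ldots,x_s^k)$, so that $x^{k,0}=x^k$ and $x^{k,s}=x^{k+1}$. For each $i$, fix a block surrogate $\hat u_i$ of $F$, with error $e_i$, and a locally bounded function $\kappa_i(x_{\ne i})\ge\ell_i(x_{\ne i})$. Let $D_i^k$ be given by \eqref{D} with $p=P_i(\cdot,x^{k,i-1}_{\ne i})$ and $\kappa=\kappa_i^k:=\kappa_i(x^{k,i-1}_{\ne i})$, and put
\[
\psi_i^k(v)=f_i(v)+\varphi(v,x^{k,i-1}_{\ne i},y^k,\omega^k)+e_i(v,x^{k,i-1}).
\]

\begin{algorithm}[iADMMn \cite{HP}]
Choose $x^{-1},x^0,y^0,\omega^0$. For $k=0,1,\ldots$, set $\bar x_i^k=x_i^k+\alpha_i^k\Delta x_i^k$ with extrapolation parameters $\alpha_i^k$, and compute
\begin{align}
x_i^{k+1}&\in\argmin_v\ \psi_i^k(v)+D_i^k(v,\bar x_i^k),\qquad i=1,\ldots,s,\label{xup}\\
y^{k+1}&=\argmin_y\ \langle\nabla G(y^k)+\mB^\top\omega^k,y\rangle+\tfrac\beta2\|r(x^{k+1},y)\|^2+\tfrac{L_G}2\|y-y^k\|^2,\label{yup}\\
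\omega^{k+1}&=\tau_1\omega^k+\tau_2\beta\,r(x^{k+1},y^{k+1}).\label{wup}
\end{align}
\end{algorithm}

As in \cite{HP}, minimizers in \eqref{xup} are assumed to exist, and any of them may be selected. Note that $\Lambda(z^k)$ is finite for $k\ge1$. We now record the effect of each update for such $k$.

\paragraph{Update of $x_i$.}
Apply Proposition~\ref{prop:step} to \eqref{xup} with $v=x_i^k$. Either case may be used, and we require that one of them applies. Call its constants $\eta_i^k,\theta_i^k$, and put $\gamma_i^k=\theta_i^k(\alpha_i^k)^2$. Since $e_i\ge0$ and $e_i(x_i^k,x^{k,i-1})=0$,
\begin{equation}\label{xdec}
\Lambda(x^{k,i},y^k,\omega^k)+\eta_i^k\|\Delta x_i^{k+1}\|^2\le\Lambda(x^{k,i-1},y^k,\omega^k)+\gamma_i^k\|\Delta x_i^k\|^2 .
\end{equation}

\paragraph{Update of $y$.}
Up to an additive constant, the objective in \eqref{yup} majorizes $\Lambda(x^{k+1},\cdot,\omega^k)$ and agrees with it at $y^k$. It is strongly convex with modulus $\delta:=L_G+\beta\lambda_{\min}(\mB^\top\mB)$, which is taken to be positive, as \cite[(26)]{HP} requires. Hence
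\begin{gather}
\Lambda(x^{k+1},y^{k+1},\omega^k)+\tfrac\delta2\|\Delta y^{k+1}\|^2\le\Lambda(x^{k+1},y^k,\omega^k),\label{ydec}\\
\mB^\top\big(\omega^k+\beta r(x^{k+1},y^{k+1})\big)=-\nabla G(y^k)-L_G\Delta y^{k+1}.\label{yopt}
\end{gather}

\paragraph{Update of $\omega$.}
Rule \eqref{wup} reads $\Delta\omega^{k+1}=\tau_2\beta\,\nabla_\omega\Lambda(x^{k+1},y^{k+1},\omega^k)$. As $\Lambda$ is quadratic in $\omega$,
\begin{equation}\label{winc}
\Lambda(z^{k+1})=\Lambda(x^{k+1},y^{k+1},\omega^k)+c_0\|\Delta\omega^{k+1}\|^2,\qquad
c_0:=\frac1{\tau_2\beta}-\frac\mu2=\frac{1+\tau_1}{2\tau_2\beta}.
\end{equation}
Moreover, \eqref{sub}, \eqref{wup} and \eqref{yopt} give
\begin{equation}\label{grad}
\begin{split}
\nabla_y\Lambda(z^{k+1})&=\nabla G(y^{k+1})-\nabla G(y^k)-L_G\Delta y^{k+1}+\mB^\top\Delta\omega^{k+1},\\
\nabla_\omega\Lambda(z^{k+1})&=\tfrac{\tau_1}{\tau_2\beta}\Delta\omega^{k+1}.
\end{split}
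\end{equation}

\begin{remark}
Rule \eqref{xup} covers the three rules (14), (20) and (24) of \cite{HP}. They are, respectively, the cases $P_i=\beta h_2$ (our $\kappa_i^k$ is then $\beta\kappa_i^k$ there), $P_i=F+\beta h_2$ with $e_i=0$, and $P_i=F$ with $e_i=0$. In \cite{HP}, $\kappa_i$ is a coefficient of a surrogate that is continuous by definition, so it is locally bounded. The convex variants in \cite{HP} fall under case (b) of Proposition~\ref{prop:step}. Our $\eta_i^k$ and $\gamma_i^k$ equal those of \cite[Table~1]{HP}, up to a common factor $\beta$ for the last two rules, which does not affect the conditions below.
\end{remark}

\subsection{Convergence analysis}

From now on we suppose that, for some $\tilde\eta>0$ and $B_1\in(0,1)$, and for all $i\in[s]$ and $k\ge1$,
\begin{equation}\label{par}
\begin{gathered}
\rho:=|\tau_1-\tau_2|<1,\qquad \eta_i^k\ge\tilde\eta,\qquad\gamma_i^k\le B_1\eta_i^{k-1},\\
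9(1+\tau_1)\tau_2L_G^2<\sigma_\mB\beta\delta(1-\rho)^2 .
\end{gathered}
\end{equation}

\begin{remark}
The hypotheses of \cite[Theorem~1]{HP} imply \eqref{par}. They include its first line. They also require $\rho<\tau_1$ and $8C_2L_G^2\le B_2(\frac\delta2-2C_2L_G^2)$, where $B_2\in(0,1)$ and $C_2=\frac{(1+\tau_1)\tau_2}{2\sigma_\mB\beta(1-\rho)(\tau_1-\rho)}$. This gives $20C_2L_G^2\le\delta$, and the second line follows because $\tau_1\le1$ and $\delta>0$.
\end{remark}

For $k\ge2$, we measure the $k$-th step by $d_k\ge0$, where
\[
d_k^2=\sum_{i=1}^s\eta_i^{k-1}\|\Delta x_i^k\|^2+\|\Delta y^k\|^2+\|\Delta\omega^k\|^2 .
\]
Since $\eta_i^{k-1}\ge\tilde\eta$ and $\tilde\eta(\alpha_i^k)^2\le\gamma_i^k\le\eta_i^{k-1}$, we have
\begin{equation}\label{steps}
\|\Delta z^k\|=O(d_k),\qquad\|\bar x_i^k-x_i^k\|=O(d_k).
\end{equation}
Both theorems rest on the following estimate.

\begin{proposition}\label{prop:sum}
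There are $c_1,c_2>0$ such that
\begin{equation}\label{key}
c_1\sum_{j=k+1}^Kd_j^2\le\Lambda(z^k)-\Lambda(z^K)+c_2d_k^2\qquad\text{for all }K>k\ge2 .
\end{equation}
\end{proposition}

\begin{proof}
Write $\sum_{j=k+1}^Kd_j^2=X+Y+W$, according to the three terms of $d_j^2$. Adding \eqref{xdec}, \eqref{ydec} and \eqref{winc} over the iterations $k,\ldots,K-1$ and using $\gamma_i^j\le B_1\eta_i^{j-1}$ gives
\begin{equation}\label{energy}
(1-B_1)X+\tfrac\delta2Y-c_0W\le\Lambda(z^k)-\Lambda(z^K)+d_k^2 .
\end{equation}
It remains to bound $W$ in terms of $Y$. By \eqref{wup} and \eqref{yopt},
\[
\mB^\top\big(\omega^j-(\tau_1-\tau_2)\omega^{j-1}\big)=-\tau_2\big(\nabla G(y^{j-1})+L_G\Delta y^j\big).
\]
Subtract the same identity for $j-1$ and use $\|\mB^\top w\|\ge\sqrt{\sigma_\mB}\|w\|$. With $b=\frac{3\tau_2L_G}{(1-\rho)\sqrt{\sigma_\mB}}$, we obtain
\[
\|\Delta\omega^j\|\le\rho\,\|\Delta\omega^{j-1}\|+\tfrac{1-\rho}3\,b\|\Delta y^j\|+\tfrac{2(1-\rho)}3\,b\|\Delta y^{j-1}\| .
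\]
The weights $\rho$, $\frac{1-\rho}3$, $\frac{2(1-\rho)}3$ add up to one. Squaring by Jensen's inequality and summing over $k<j\le K$ yields $W\le\rho(W+d_k^2)+(1-\rho)b^2(Y+d_k^2)$, that is,
\begin{equation}\label{gain}
W-b^2Y\le\big(b^2+\tfrac\rho{1-\rho}\big)d_k^2 .
\end{equation}
The last condition in \eqref{par} says that $c_0b^2<\delta/2$. Choose $c_1\in(0,1-B_1]$ with $c_1+(c_0+c_1)b^2\le\delta/2$, and add $c_0+c_1$ times \eqref{gain} to \eqref{energy}.
\end{proof}

\begin{theorem}[Subsequential convergence]\label{thm:sub}
Suppose that Assumption~\ref{A1} and \eqref{par} hold, and let $z^*=(x^*,y^*,\omega^*)$ be a limit point of $\{z^k\}$. Then $\sum_kd_k^2<\infty$, $\Lambda(z^k)\to\Lambda(z^*)$, and $0\in\partial\Lambda(z^*)$. In particular, $(x^*,y^*)$ is a $\frac{1-\tau_1}{\tau_2\beta}\|\omega^*\|$-stationary point of \eqref{P}. If $\tau_1=1$, it is stationary and $z^*$ is a critical point of $\mL_\beta$.
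\end{theorem}

\begin{proof}
Let $z^{k+1}\to z^*$ as $k\to\infty$ in an infinite set $N$. By lower semi-continuity, $\Lambda(z^{k+1})$ is bounded below for $k\in N$, so \eqref{key} gives $\sum_kd_k^2<\infty$. By \eqref{steps}, along $N$ we have $z^k\to z^*$, $x^{k,i}\to x^*$ and $\bar x_i^k\to x_i^*$, and hence $\kappa_i^k\le\bar\kappa$ for some $\bar\kappa$.

Compare $x_i^{k+1}$ with an arbitrary $v$ in \eqref{xup}, use \eqref{Dbounds}, and pass to the limit:
\[
\limsup_{k\in N}f_i(x_i^{k+1})+\varphi(z^*)\le f_i(v)+\varphi(v,x^*_{\ne i},y^*,\omega^*)+e_i(v,x^*)+\bar\kappa\|v-x_i^*\|^2 .
\]
The choice $v=x_i^*$ and lower semi-continuity show that $f_i(x_i^{k+1})\to f_i(x_i^*)$ along $N$. The inequality then says that $x_i^*$ minimizes its right-hand side, so $f_i(x_i^*)$ is finite. The last two terms have zero gradient at $x_i^*$, and Fermat's rule gives $0\in\partial_{x_i}\Lambda(z^*)$. By \eqref{grad}, $\nabla_y\Lambda(z^*)$ and $\nabla_\omega\Lambda(z^*)$ vanish too. Hence $0\in\partial\Lambda(z^*)$.

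Finally, \eqref{key} gives $\limsup_K\Lambda(z^K)\le\Lambda(z^k)+c_2d_k^2$ for all $k\ge2$. Since $d_k\to0$, the sequence $\Lambda(z^k)$ has a limit, and the subsequence above shows that it is $\Lambda(z^*)$.
\end{proof}

For global convergence we need a local Lipschitz condition, analogous to \cite[(23)]{iADMM}.

\begin{assumption}\label{A2}
For $i\in[s]$ and for $x,x'$ in any given bounded set,
\[
\|\nabla_v\hat u_i(x_i,x')-\nabla_{x_i}F(x)\|+\|\nabla_{x_i}h(x_i,x'_{\ne i})-\nabla_{x_i}h(x)\|=O(\|x-x'\|).
\]
\end{assumption}

\begin{theorem}[Global convergence]\label{thm:global}
In the setting of Theorem~\ref{thm:sub}, suppose that Assumption~\ref{A2} holds and that $\Lambda$ has the K\L{} property at $z^*$. Then $\sum_k\|\Delta z^k\|<\infty$, and the whole sequence $\{z^k\}$ converges to the critical point $z^*$ of $\Lambda$. For $\tau_1=1$, this is a critical point of $\mL_\beta$.
\end{theorem}

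Before the proof, we compare these hypotheses with those of \cite[Theorem~2]{HP}.
\begin{itemize}
\item We do not need $\tau_1=\tau_2=1$, a lower bound on $\Theta$, upper bounds $\bar\eta_i$ on $\eta_i^k$, or the condition $B_1<\min_i\tilde\eta_i/\bar\eta_i$ imposed there. One limit point replaces boundedness of the sequence.
\item The statement in \cite{HP} assumes the K\L{} property of $\Theta$. The proof needs it for the Lyapunov function $\bar\mL(z,\tilde z)$, which is $\mL_\beta(z)$ plus a quadratic form in $z-\tilde z$. Since $\bar\mL(z,z)=\mL_\beta(z)$ and $\partial\bar\mL(z,z)=\partial\mL_\beta(z)\times\{0\}$, the K\L{} property of $\bar\mL$ at $(z^*,z^*)$ implies our hypothesis. For all $\tau_1,\tau_2$, our hypothesis holds if $F,f_i,G,h$ are semialgebraic or, more generally, definable in one o-minimal structure \cite{BDLS}.
\item Assumption~\ref{A2} holds if $\nabla_v\hat u_i$ and $\nabla h$ are locally Lipschitz. The subgradient estimate in \cite{HP} relies on it. That estimate replaces $\nabla_{x_i}h(x^{k,i})$ by $\nabla_{x_i}h(x^{k+1})$, which requires the bound on the second term. It also takes the partial gradient of the surrogate of $F+\beta h_2$ to be $C^1$, which then gives the bound on the first term.
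\end{itemize}

\begin{proof}
Take $U,\vartheta,\xi$ from Definition~\ref{def:KL}, let $R$ be the radius of $U$, and put
\[
t_k=(d_k^2+d_{k+1}^2)^{1/2},\qquad T_k=\frac{c_1}4\sum_{j\ge k}t_j^2,\qquad E_k=\Lambda(z^{k+1})-\Lambda(z^*).
\]
We may assume that every $T_k$ is positive, since otherwise $\{z^k\}$ is eventually constant. By Theorem~\ref{thm:sub}, there is $k_0\ge2$ with $T_k<\vartheta$ and $E_k<\vartheta$ for $k\ge k_0$. Let $I=\{k\ge k_0:z^{k+1}\in U\}$.

\emph{Two bounds.} We claim that, for some $M>0$ and all $k\in I$,
\begin{equation}\label{two}
2T_k\le E_k+M^2t_k^2,\qquad\dist(0,\partial\Lambda(z^{k+1}))\le Mt_k .
\end{equation}
The first bound follows from $2T_k\le c_1t_k^2+c_1\sum_{j>k+1}d_j^2$ and from \eqref{key} at the index $k+1$, with $K\to\infty$. For the second, note that $z^k$, $z^{k+1}$ and $\kappa_i^k$ are bounded for $k\in I$. Fermat's rule for \eqref{xup} provides $\chi_i\in\partial f_i(x_i^{k+1})$ with
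\[
\chi_i+\nabla_v\hat u_i(x_i^{k+1},x^{k,i-1})+\nabla_{x_i}h(x^{k,i})^\top\big(\omega^k+\beta r(x^{k,i},y^k)\big)=-\nabla_vD_i^k(x_i^{k+1},\bar x_i^k).
\]
The right-hand side is $O(t_k)$ by \eqref{Dbounds} and \eqref{steps}. The left-hand side is within $O(\|\Delta z^{k+1}\|)$ of the element of $\partial_{x_i}\Lambda(z^{k+1})$ that $\chi_i$ defines in \eqref{sub}. This follows from Assumption~\ref{A2} with $x=x^{k+1}$ and $x'=x^{k,i-1}$, because $r$ is Lipschitz and $\nabla h$ is bounded on bounded sets. The remaining components are $O(t_k)$ by \eqref{grad}.

\emph{Finite length inside $U$.} Let $\zeta(t)=\xi(t)+2\sqrt t$ and $k\in I$. If $M^2t_k^2\ge T_k$, then $Mt_k/\sqrt{T_k}\ge1$. Otherwise $E_k>T_k$ by \eqref{two}, and the K\L{} inequality gives $Mt_k\,\xi'(T_k)\ge Mt_k\,\xi'(E_k)\ge1$. In both cases $Mt_k\,\zeta'(T_k)\ge1$. Since $\zeta$ is concave,
\[
t_k\le Mt_k^2\,\zeta'(T_k)=\frac{4M}{c_1}(T_k-T_{k+1})\,\zeta'(T_k)\le\frac{4M}{c_1}\big(\zeta(T_k)-\zeta(T_{k+1})\big).
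\]
The last expression is nonnegative for every $k\ge k_0$, and it telescopes. Hence $\sum_{k\in I}\|\Delta z^{k+1}\|<\infty$.

\emph{The iterates stay in $U$.} Choose $k_1\ge k_0$ with $\sum_{k\in I,\,k\ge k_1}\|\Delta z^{k+1}\|<R/2$. Suppose that $z^j\notin U$ for some $j\ge k_1$. Take $K>j$ with $\|z^K-z^*\|<R/2$, and replace $j$ by the last index before $K$ with $z^j\notin U$. Then $j,\ldots,K-1\in I$, so $\|z^j-z^K\|<R/2$ and $z^j\in U$, a contradiction. Thus $I$ contains all $k\ge k_1$. The sequence has finite length, and therefore converges to its limit point $z^*$.
\end{proof}

\section{Two counterexamples}\label{sec:ex}

This section is not used in the proofs above. It shows that \cite[Theorem~2]{HP} needs both corrections. Spirals with a circle of limit points are a familiar device for such examples; see \cite{AMA,BaN}.

Take $s=1$, $n=3$, $m=q=1$, $h=0$, $\mB=1$, $G=\arctan$, $L_G=1$, $\beta=10$ and $\tau_1=\tau_2=1$. Use $P_1=\beta h_2=0$, $\kappa_1=2$, $\alpha_1^k=0$, and case (a) of Proposition~\ref{prop:step}. Then $\eta_1^k$ is constant, $\gamma_1^k=0$, $\delta=11$ and $C_2=\frac1{10}$, so all parameter conditions of \cite{HP} hold with $B_1=B_2=\frac12$. Every subgradient of $\Theta$ has $y$-component $1/(1+y^2)$, so $\Theta$ has the K\L{} property everywhere, with a linear $\xi$. Starting from $(y^0,\omega^0)=(0,-1)$, the pair $(y^k,\omega^k)$ stays constant and the algorithm reduces to
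\begin{equation}\label{red}
x^{k+1}\in\argmin_v\ f_1(v)+\hat u_1(v,x^k)+\|v-x^k\|^2 .
\end{equation}
For $k\ge4$, let
\[
a_k=\big(\cos\log k,\ \sin\log k,\ 4/\sqrt k\big),\qquad g_k:=\|a_{k+1}-a_k\|^2\le k^{-2}+4k^{-3}\le2k^{-2}.
\]
The sequence $\{a_k\}$ is bounded, and its limit points form a circle $S$. In both examples $\Theta$ is bounded below and $x^k=a_{k+4}$ satisfies \eqref{red}. So all printed hypotheses of \cite[Theorem~2]{HP} hold, and its conclusion fails.

\begin{example}[Assumption~\ref{A2} holds]
Let $F=0$ and $\hat u_1=0$. Put $f_1(a_k)=\sum_{j\ge k}g_j$, which is at most $4/k$. Put $f_1=0$ on $S$ and $f_1=+\infty$ elsewhere. This function is continuous on its compact domain. It suffices to show that
\[
f_1(v)+\|v-a_k\|^2\ge f_1(a_k)\quad\text{for all }v,
\]
because equality holds at $v=a_{k+1}$. The inequality is clear for $v=a_j$ with $j\le k$. If $v\in S$, or $v=a_j$ with $j\ge4k$, the third coordinate alone gives $\|v-a_k\|^2\ge4/k$. Finally, let $v=a_j$ with $k<j<4k$. The increments $a_{l+1}-a_l$, $k\le l<j$, have negative third coordinates, and their planar parts make angles at most $\log4<\pi/2$ with each other. Their pairwise inner products are therefore nonnegative, and $\|a_j-a_k\|^2\ge\sum_{l=k}^{j-1}g_l=f_1(a_k)-f_1(a_j)$.
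\end{example}

\begin{example}[$\mL_\beta$ has the K\L{} property]
Let $f_1=0$ and let $F(v)$ be the square of the third coordinate of $v$. Then $\mL_\beta$ is real analytic, so it has the K\L{} property by \L ojasiewicz's inequality. The function $Q_k(v)=F(v)+\|v-a_k\|^2\ge0$ satisfies $Q_k(a_{k+1})<Q_k(a_k)=16/k$. Choose a continuous $\phi_k:\R\to[0,1]$ that equals $1$ on $(-\infty,Q_k(a_{k+1})]$ and $0$ on a neighborhood of $[16/k,\infty)$, and set
\[
H_k(v)=\int_{Q_k(v)}^\infty\phi_k(t)\,dt .
\]
Then $H_k$ is $C^1$, vanishes near $a_k$, and satisfies $0\le H_k\le16/k$. The point $a_{k+1}$ minimizes $Q_k+H_k$, because $t\mapsto t+\int_t^\infty\phi_k$ is nondecreasing and is constant for $t\le Q_k(a_{k+1})$.

Now choose continuous functions $w_k:\R^3\to[0,1]$ with disjoint supports, such that $w_k(a_k)=1$ and $w_kH_k=0$. The series $e_1(v,x)=\sum_kw_k(x)H_k(v)$ has at most one nonzero term for each $x$, converges uniformly, and vanishes at $v=x$. Thus $\hat u_1=F+e_1$ satisfies Definition~\ref{def:sur}. Since $e_1(\cdot,a_k)=H_k$, \eqref{red} holds.
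\end{example}

\section{Conclusion}\label{sec:end}

Both convergence theorems for iADMMn follow from the summed estimate \eqref{key} for the regularized Lagrangian $\Lambda$. The argument treats all admissible $\tau_1,\tau_2$ alike. It therefore answers the question in \cite{HP}: under the hypotheses of Theorem~\ref{thm:global}, the limit point is unique also when $\tau_1\ne1$. The examples show that neither hypothesis of that theorem can be deleted. We do not claim that Assumption~\ref{A2} is the weakest possible.

\end{document}
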